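# Learning Deep Boltzmann Machines from the visible layer in the annealed region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a deep Boltzmann machine with binary neurons, independent Gaussian weights, no biases and a fixed number of layers, each holding a positive fraction of the $N$ neurons. We prove that in the whole open annealed region the machine can be reconstructed in polynomial time from $N^7$ independent samples of its first layer. With high probability the algorithm finds the depth, every hidden neuron, and the weight matrix with error $N^{-1/2+\varepsilon}$ in operator norm, up to permutations and sign flips of the hidden neurons. The hidden layers may be wider than the visible one. The same theorem reconstructs a zero-field, high-temperature Sherrington–Kirkpatrick model from a fixed positive fraction of its spins.

We also bound from below the number of samples needed to learn a given layer in this region. For equal widths, and at a fixed distance from the boundary of the region, the bound grows exponentially with the depth of the layer.

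**Keywords:** spin glasses, Boltzmann machines, hidden variables, TAP equations, tensor decomposition.

## 1 Introduction and results

Aizenman, Lebowitz and Ruelle [3] proved that at high temperature the quenched and annealed pressures of the Sherrington–Kirkpatrick (SK) model agree. Among the multi-species versions of that model [10], a chain of layers gives the random version of the deep Boltzmann machine (DBM) of Salakhutdinov and Hinton [22]. Alberici, Barra, Contucci and Mingione [4] found an annealed region for it, which was characterised at every depth in [5]. The pressure is now known at all temperatures [16, 11].

The motivation in [4] came from learning. Its authors argued that a machine has to leave the annealed region before it can be trained, and suggested that the shape of this region is relevant to what can be detected from data. The pressure alone does not decide the matter. Suppose that a random machine produces samples and that only its first layer is observed. Can the hidden layers be reconstructed, and what do the temperature and the layer widths have to do with it?

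When all spins are observed, efficient algorithms exist for sparse Ising models [13] and for the SK model [15]. With hidden spins the problem is hard in the worst case, under a standard assumption, already for one hidden layer [14]. Positive results cover locally tree-like graphs [8], ferromagnets of bounded degree [14], and restricted machines whose neurons have weights of bounded $\ell^1$ norm [20]. Sparse random *directed* networks were treated in [9]. None of these covers the machine of [4], which is dense, frustrated and deep, and has $\ell^1$ norms of order $\sqrt N$.

We answer the question inside the annealed region. Throughout, the depth is fixed, all layers are extensive and there are no biases.

* **The machine can be learned (Theorem 2).** At every point of the open annealed region, a polynomial-time algorithm recovers all hidden neurons and all weights from $N^7$ visible samples. The error is $N^{-1/2+\varepsilon}$ in operator norm, while the weight matrix has norm of order one. The algorithm is told neither the temperature nor the architecture, and there is no further condition on the widths.
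* **Depth has a cost (Theorem 3).** Each layer has a *visibility* $g_p$, obtained from the linearised replica-symmetric equation of [4]. With $\alpha N$ samples, no estimator learns the weights between layers $p$ and $p+1$ with asymptotic relative mean square error below $\exp(-2\beta^2\alpha g_pg_{p+1})$.

The algorithm rests on an expansion of the cumulants of the Gibbs measure (Theorem 1). The fourth cumulant of the visible layer is approximately a sum of rank-one tensors, one for each neuron of the whole machine. The sixth cumulant contains the covariance of each pair of neurons, even when both are hidden.

For the SK model, the approximation of the *second* cumulant by the resolvent of the Thouless–Anderson–Palmer (TAP) equations [25] was established in [19, 12]. Cavity estimates on higher cumulants appear in [2, 18]. Learning hidden variables by tensor decomposition is a well-established method [6]. We take the Gaussian contraction from [23] and the local power iteration from [7], and prove the versions that we need.

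Section 2 contains the definitions and Section 3 two a priori estimates. The cumulant expansion is proved in Section 4, the algorithm is analysed in Section 5, and the lower bound is proved in Section 6.

## 2 Definitions

The $N$ neurons are divided into a fixed number $K$ of layers $L_1,\dots,L_K$. Their sizes satisfy $N_p/N\to\lambda_p>0$, and the $\lambda_p$ are called form factors. Let $\Delta$ be an irreducible symmetric $K\times K$ matrix with nonnegative entries.

**Definition 1.** The weight matrix $W$ is symmetric with zero diagonal. Its entries above the diagonal are independent centred Gaussian variables of variance $s_{ab}=\Delta_{pq}/N$, for $a\in L_p$ and $b\in L_q$. We set $s_{aa}=0$. The Gibbs measure is
$$\mu_W(\sigma)=Z^{-1}\exp\big(\tfrac12\,\sigma\cdot W\sigma\big),\qquad \sigma\in\{-1,1\}^N,$$
and $\langle\cdot\rangle$ denotes the average over independent replicas drawn from it. The layer $L_1$, of size $n=N_1$, is *visible*. A *sample* is the restriction to $L_1$ of a configuration drawn from $\mu_W$.

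The DBM of [4] is the case $\Delta_{pq}=2\beta^2\,\mathbf 1_{|p-q|=1}$. The case $K=2$, $\Delta_{pq}\equiv2\beta^2$ is the SK model with a fraction $\lambda_1$ of observed spins.

**Definition 2.** Let $\mathcal J=\Delta\,\mathrm{diag}(\lambda)$ and let $\rho$ be its spectral radius. The *open annealed region* is $\{\rho<1\}$. In this region the *visibility* of layer $p$ is
$$g_p=\big((I-\mathcal J)^{-1}\big)_{p1}=\sum_{\ell\ge0}(\mathcal J^\ell)_{p1}>0. \tag{1}$$

The matrix $\mathcal J$ is the Jacobian at the origin of the replica-symmetric equation. For the DBM, $\{\rho<1\}$ is the region of [4] with strict inequalities [5, Proposition 4.1]. For the SK model it is $\{\beta^2<1/2\}$. **We assume $\rho<1$ in all that follows.**

**Definition 3.** Let $\Lambda(h)=\log\langle e^{h\cdot\sigma}\rangle$. The $k$-th cumulant is the tensor $\kappa_k=\nabla^k\Lambda(0)$, which vanishes for odd $k$. We also set
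$$d_a=\sum_bs_{ab},\qquad D=\mathrm{diag}(1+d_a),\qquad R=(D-W)^{-1}.$$
The columns of $R$ are denoted by $r_a$. If $P$ is the restriction to the visible coordinates, we write $U=PR$ and $u_a=Pr_a\in\mathbb R^n$.

**Remark 1.** Permuting the hidden neurons or flipping their signs does not change the law of a sample. So $W$ can be recovered only up to these operations.

**Remark 2.** Sections 3 and 4 use only $N_p/N\to\lambda_p$, and not $\sum_pN_p=N$. Each statement proved there therefore applies also to the machine with one neuron deleted.

Constants $c,C>0$ may depend on $\Delta$ and $\lambda$, and $N$ is large. An event holds *with overwhelming probability* (w.o.p.) if the probability of its complement decays faster than every power of $N$. We write $X\prec Y$ if $|X|\le N^\varepsilon Y$ w.o.p. for every $\varepsilon>0$. Such bounds can be multiplied, and they survive a union bound over polynomially many indices.

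The operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. A *flattening* of a tensor is the matrix obtained by using some of its slots as row index and the others as column index, both groups being nonempty. We write $\|A\|_{i|j}$ for the operator norm of the flattening with $i$ and $j$ slots. Thus $\|A\|_{i|j}\le\|A\|_F$ and $\|A\|_F\le\sqrt N\|A\|_{1|j}$. We use four standard facts.

**(T1)** Applying a matrix $X$ to one slot multiplies the norm of a flattening by at most $\|X\|$. In particular, every flattening of $\sum_bx_{1,b}\otimes\dots\otimes x_{k,b}$ has norm at most $\prod_i\|X_i\|$, where $X_i$ has columns $x_{i,b}$.

**(T2)** For matrices $A_a,B_a$ and the coordinate column vectors $e_a$,
$$\Big\|\sum_ae_a\otimes A_a\otimes B_a\Big\|\le\Big\|\sum_ae_a\otimes A_a\Big\|\,\max_a\|B_a\|.$$
Indeed, the square of the left side is $\|\sum_aA_a^TA_a\otimes B_a^TB_a\|$.

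**(T3)** For $r\ge2$, a Hilbert-valued element of the $j$-th Gaussian chaos has $L^r$ norm at most $r^{j/2}$ times its $L^2$ norm [21].

**(T4)** For deterministic matrices $A_i$ of polynomial size and independent standard Gaussians $\gamma_i$, we have [26]
$$\Big\|\sum_i\gamma_iA_i\Big\|\prec\max\Big(\Big\|\sum_iA_iA_i^T\Big\|,\Big\|\sum_iA_i^TA_i\Big\|\Big)^{1/2}.$$
In other words, when one slot of a tensor is contracted with a Gaussian vector, a flattening of the result is controlled by the two flattenings obtained by adding that slot to the rows or to the columns.

## 3 Overlaps and resolvent in the annealed region

For two replicas $\sigma,\tau$ let $X_p=\sum_{a\in L_p}\sigma_a\tau_a$ and $Q=N^{-1}\sum_pX_p^2$. The first lemma follows an argument of Talagrand for the SK model [24].

**Lemma 1.** *We have $\mathbb E\log(\mathbb EZ/Z)\le C$. Moreover, w.o.p., $\langle e^{cQ}\rangle\le e^{\log^2N}$.*

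*Proof.* Fix $\rho'\in(\rho,1)$. The covariance of the energies of $\sigma$ and $\tau$ is
$$\sum_{a<b}s_{ab}\sigma_a\tau_a\sigma_b\tau_b\le\frac{X\cdot\Delta X}{2N}\le\frac{\rho'}2\sum_p\frac{X_p^2}{N_p}.$$
Under the uniform measure the $X_p$ are independent, and $e^{tX_p^2/2N_p}$ has mean at most $(1-t)^{-1/2}$ for $0\le t<1$. Hence, for small $c$,
$$\mathbb E\big[Z^2\langle e^{cQ}\rangle\big]\le C\,(\mathbb EZ)^2. \tag{2}$$
By the Paley–Zygmund and Markov inequalities, the event $\mathcal A=\{Z\ge\mathbb EZ/2,\ \langle Q\rangle\le C'\}$ has probability bounded below when $C'$ is large.

As a function of the underlying standard Gaussians, $\log Z$ is convex. Its squared gradient is $\sum_{a<b}s_{ab}\langle\sigma_a\sigma_b\rangle^2\le C\langle Q\rangle$. Therefore $\log Z\ge\log(\mathbb EZ/2)-C\,\mathrm{dist}(\cdot,\mathcal A)$, and Gaussian concentration gives
$$\mathbb P\big(\log(\mathbb EZ/Z)>C+t\big)\le e^{-ct^2}.$$
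This proves the first claim. Together with (2) and Markov's inequality it proves the second. ∎

On the event of Lemma 1, the Gibbs probability of $\{Q>C\log^2N+t\}$ is at most $e^{-ct}$. Consequently, for fixed $j$ and $r$,
$$\langle|\sigma\cdot\tau|^j\rangle\le C_j(\sqrt N\log N)^j,\qquad \big\langle\exp(rN^{-1/10}\sqrt Q)\big\rangle-1\le N^{-1/11}. \tag{3}$$

**Lemma 2.** *W.o.p. the spectrum of $D-W$ lies in $[c,C]$, we have $|R_{ab}|\le C\log N/\sqrt N$ for $a\ne b$, and every set $B$ of neurons satisfies*
$$\big\|(u_a\cdot u_b)_{a,b\in B}-\mathrm{diag}(|u_b|^2)_{b\in B}\big\|\le C\log N\,\sqrt{|B|/N}. \tag{4}$$
*Moreover, w.o.p., $|u_a|^2=\bar g_p+O(\log N/\sqrt N)$ for $a\in L_p$, with bounded deterministic numbers $\bar g_p=\bar g_p(N)$.*

*Proof.* The bound $\|W\|\le C$ w.o.p. is standard. Consider the unit vectors $x$ whose restrictions $x_p$ to the layers have prescribed norms $\varrho_p$. Adding independent diagonal entries of variance $2\Delta_{pp}/N$ to $W$ can only increase $\mathbb E\max x\cdot Wx$.

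We compare the resulting process with $2\sum_p\sqrt{v_p}\,\gamma_p\cdot x_p$, where $v_p=N^{-1}\sum_q\Delta_{pq}\varrho_q^2$ and the $\gamma_p$ are independent standard Gaussian vectors. With $\alpha_p=\varrho_p^2-x_p\cdot y_p\ge0$, the variances of the increments of the two processes between $x$ and $y$ are
$$\frac4N\sum_{p,q}\Delta_{pq}(2\varrho_q^2\alpha_p-\alpha_p\alpha_q)\quad\text{and}\quad\frac8N\sum_{p,q}\Delta_{pq}\varrho_q^2\alpha_p.$$
By the Sudakov–Fernique inequality, for every fixed positive vector $t$,
$$\mathbb E\max x\cdot Wx\le2\sum_p\varrho_p\sqrt{N_pv_p}\le\sum_p\varrho_p^2\big(t_p^{-1}+(\mathcal Jt)_p\big)+o(1).$$
Take $t=\mathbf 1+\delta z$, where $z>0$ is the Perron vector of $\mathcal J$. Then
$$t_p^{-1}+(\mathcal Jt)_p=1+(\mathcal J\mathbf 1)_p-\delta(1-\rho)z_p+O(\delta^2),$$
whereas $D_{aa}=1+(\mathcal J\mathbf 1)_p+o(1)$ on $L_p$. Choose $\delta$ small. Gaussian concentration and a finite net of values of $(\varrho_p)$ give $D-W\ge c$ w.o.p.

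Let $\phi$ be a bounded Lipschitz function equal to $1/x$ on $[c,C]$. Set $\tilde R=\phi(D-W)$ and $\tilde G=\tilde RP^TP\tilde R$. These equal $R$ and $U^TU$ w.o.p., and they are Lipschitz functions of $W$ in the Frobenius norm. Their quadratic forms at a unit vector therefore deviate from the mean by more than $t$ with probability at most $2e^{-cNt^2}$.

The law of $W$ is invariant under sign flips and under permutations within layers. So the means of $\tilde R$ and $\tilde G$ are diagonal and constant on each layer. For sets of size $k$, take $t=\log N\sqrt{k/N}$ and a union bound over the at most $N^k$ sets and over a $1/4$-net of size $9^k$ on each unit sphere. This gives the remaining claims. ∎

## 4 A tree expansion for the cumulants

For $f$ analytic near $0$ we write $f(h)=\sum_kf^{(k)}[h^{\otimes k}]$, with $f^{(k)}$ symmetric. The coefficients of a product are sums of symmetrised tensor products. In particular $\|(fg)^{(k)}\|_F\le\sum_i\|f^{(i)}\|_F\|g^{(k-i)}\|_F$.

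Let $m=\nabla\Lambda$. Then $m^{(k)}=\kappa_{k+1}/k!$, where the first slot labels the component $m_a$. Products and functions of vectors are taken componentwise.

A superscript $a$ refers to the machine with neuron $a$ deleted. The vector $w=(W_{ab})_{b\neq a}$ is independent of that machine. For $j\ge1$ define
$$\psi_{a,j}(h)=\nabla^j\Lambda^a(h)[w^{\otimes j}]-d_a\mathbf 1_{j=2},\qquad q_a(h)=\sum_{b\ne a}s_{ab}\,m^a_b(h)^2,$$
$$\mathcal E_a=\sum_{j\ge3\text{ odd}}\Big(\frac1{j!}-\frac1{(j-1)!}\Big)\psi_{a,j}-m_a\sum_{j\ge4\text{ even}}\frac{\psi_{a,j}}{(j-1)!}.$$
We write $\psi_2$, $q$ and $\mathcal E$ for the corresponding vectors indexed by $a$.

**Lemma 3.** *Fix $k$. W.o.p.,*
$$\|\psi_{a,j}^{(k)}\|_F\le C_k\,j!\,N^{k/2-j/5}\quad\text{for all }j\ge1, \tag{5}$$
*and the following identities hold up to degree $k$ in $h$:*
$$\operatorname{artanh}m_a=h_a+\sum_{j\text{ odd}}\psi_{a,j}/j!, \tag{6}$$
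$$(D-W)m=h-(\operatorname{artanh}m-m)-m\,\psi_2+\mathcal E. \tag{7}$$
*Moreover, for fixed $j$,*
$$\|\psi^{(k)}_{a,j}\|_F\prec N^{-j/2}\|\kappa^a_{j+k}\|_F+\mathbf 1_{j\ge2}\,N^{-(\lceil j/2\rceil-1)/2}\|q_a^{(j+k-2)}\|_F, \tag{8}$$
$$\|(\psi_{a,2}+q_a)^{(k)}\|_F\prec N^{-1}\|\kappa^a_{k+2}\|_F. \tag{9}$$

*Proof.* Condition on the deleted machine, and suppose that it satisfies (3). For fixed $\sigma$ the variable $y=w\cdot\sigma$ is Gaussian with variance $d_a$. Expand it in Wick powers:
$$e^{ty-t^2d_a/2}=\sum_{j\ge0}t^jy_j(\sigma)/j!.$$
We have $\mathbb E_w\,y_j(\sigma)y_j(\tau)=j!\,\xi^j$, where $\xi=\sum_bs_{ab}\sigma_b\tau_b$ satisfies $|\xi|\le C\sqrt{Q/N}$.

Let $t_0=N^{1/5}$, and let $\sigma_I$ be a product of at most $k$ spins, possibly empty. By (T3), the Cauchy–Schwarz inequality and (3), for every fixed $r\ge2$,
$$\Big\|\sum_{j\ge1}\frac{t_0^j}{j!}|\langle\sigma_Iy_j\rangle^a|\Big\|_{L^r}\le\sum_{j\ge1}\Big(\frac{(rt_0^2)^j\langle|\xi|^j\rangle^a}{j!}\Big)^{1/2}\le\big(\langle e^{2rt_0^2|\xi|}\rangle^a-1\big)^{1/2}\le N^{-1/22}.$$
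Thus w.o.p. all these sums are at most $1/2$. For complex $|t|\le t_0$ it follows that $|\langle e^{ty-t^2d_a/2}\rangle^a-1|\le1/2$, and that the moments of order at most $k$ of the measure tilted by $e^{ty}$ are bounded by $3$.

Set $\Psi(t,h)=\Lambda^a(h+tw)$. We have shown that the entries of the $k$-th $h$-derivative of $\Psi-t^2d_a/2$ at $h=0$ are holomorphic and bounded by $C_k$ for $|t|\le t_0$. Cauchy's estimate gives (5). It also shows that
$$\Psi(t,h)=\Psi(0,h)+\tfrac12t^2d_a+\sum_{j\ge1}t^j\psi_{a,j}(h)/j!$$
can be evaluated and differentiated at $t=\pm1$, coefficient by coefficient in $h$.

Conditioning on $\sigma_a=\pm1$ gives the exact identities
$$\operatorname{artanh}m_a=h_a+\frac{\Psi(1,h)-\Psi(-1,h)}2,$$
$$(Wm)_a=\frac{1+m_a}2\,\partial_t\Psi(1,h)+\frac{1-m_a}2\,\partial_t\Psi(-1,h).$$
The first is (6). Subtracting the second from it gives (7).

Finally, let $\mathrm{tr}_aA=\sum_bs_{ab}A(b,b,\cdot)$, so that $\|\mathrm{tr}_aA\|_F\le CN^{-1/2}\|A\|_F$. By Wick's formula, $\kappa^a_{j+k}[w^{\otimes j},\cdot]$ is a linear combination, over $0\le l\le j/2$, of the tensors $\mathrm{tr}_a^l\kappa^a_{j+k}$ contracted with the Wick tensor power of $w$ of order $j-2l$. By (T3), the $l$-th term has Frobenius norm $\prec N^{-(j-2l)/2}\|\mathrm{tr}_a^l\kappa^a_{j+k}\|_F$.

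For $l\ge1$ we compute the first trace exactly. Since $\sigma_b^2=1$, we have $\mathrm{tr}_a\nabla^2\Lambda^a=d_a-q_a$, and the constant $d_a$ is the one subtracted in $\psi_{a,2}$. The $l$-th term is therefore $\prec N^{-(j-l-1)/2}\|q_a^{(j+k-2)}\|_F$. This proves (8). For $j=2$ the term $l=1$ contributes exactly $-q_a$, which proves (9). ∎

By (5), in each degree only finitely many $j$ matter in (6) and (7), up to an error smaller than any prescribed power of $N$. We use this without further comment.

**Proposition 1.** *For every fixed $k$ (with $k\geq1$ in the first bound),*
$$\|m^{(k)}\|_{1|k}\prec1,\qquad\|\psi_{a,2}^{(k)}\|_F\prec N^{-1/2},\qquad\|\mathcal E_a^{(k)}\|_F\prec N^{-1}. \tag{10}$$

*Proof.* We first bound the Frobenius norms by an induction that treats all degrees together. For an integer $J\ge1$ let $\omega_J(k)=N^{(k-J)_+/4}$. Say that a scalar series $f$ is $O_J(\theta)$ if $\|f^{(k)}\|_F\prec\theta\,\omega_J(k)$ for every $k$. The following rules are immediate from the definition of $\omega_J$.

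* The product of $O_J(\theta)$ and $O_J(\theta')$ is $O_J(\theta\theta')$.
* This product is $O_{J+1}(\theta\theta')$ if neither factor has a constant term.
* A series that is $O_J(N^{-1/4})$ is $O_{J+1}(1)$.

Let $\mathrm P_J$ be the statement that $\|\kappa_{k+1}\|_F\prec\sqrt N\,\omega_J(k)$ for all $k$ and all sequences of machines as in Remark 2. We have $\|\langle\sigma^{\otimes j}\rangle\|_F^2=\langle(\sigma\cdot\tau)^j\rangle\prec N^{j/2}$ by (3), and cumulants are sums of tensor products of moments. This proves $\mathrm P_1$.

Assume $\mathrm P_J$. The Cauchy–Schwarz inequality in $b$ gives
$$\|q_a^{(k)}\|_F\le\frac CN\sum_{0<i<k}\|\kappa^a_{i+1}\|_F\|\kappa^a_{k-i+1}\|_F,$$
so $q_a=O_{J+1}(1)$. The first term of (8) is
$$\prec N^{(1-j)/2}\omega_J(j+k-1)\le N^{(1-j)/4}\omega_J(k).$$
For $j\ge3$ the second term is
$$\prec N^{-(j-2)/4}\omega_{J+1}(j+k-2)\le N^{-1/4}\omega_J(k).$$
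Hence $\psi_{a,1}=O_J(1)$, while $\psi_{a,2}+q_a$ and the $\psi_{a,j}$ with $j\ge3$ are $O_J(N^{-1/4})$.

Both sides of (6) vanish at $h=0$, so applying $\tanh$ gives $m_a=O_J(1)$. By the three rules, each component of the right side of (7) is $O_{J+1}(1)$. Since $\|R\|\le C$ w.o.p., $\mathrm P_{J+1}$ follows.

Thus $\mathrm P_J$ holds for every $J$. For every $k$ we obtain $\|\kappa_k\|_F\prec\sqrt N$, $\|m_a^{(k)}\|_F\prec1$ and $\|q_a^{(k)}\|_F\prec1$. If all coefficients of $q_a$ are $\prec\theta$, then (8) and (9) give
$$\|(\psi_{a,2}+q_a)^{(k)}\|_F\prec N^{-1/2},\qquad\|\mathcal E_a^{(k)}\|_F\prec N^{-1}+\theta N^{-1/2}. \tag{11}$$

Use this first with $\theta=1$. The coefficients of the vectors $m(\psi_2+q)$ and $\mathcal E$ then have Frobenius norm $\prec1$. The other terms on the right of (7) are $h$, $mq$ and $\operatorname{artanh}m-m$. In degree $k$, the last two are sums of products that contain a factor $m^{(i)}$ with $i<k$. Induction on $k$ and (T2) give $\|m^{(k)}\|_{1|k}\prec1$.

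This bound holds also for the deleted machine. Now $q_a^{(k)}$ is a sum of symmetrisations of the matrices $(m^{a,(i)})^T\mathrm{diag}(s_{a\cdot})\,m^{a,(k-i)}$. Each has Frobenius norm $\prec1\cdot N^{-1}\cdot\sqrt N$. So (11) holds with $\theta=N^{-1/2}$, which completes the proof. ∎

Let $\mathrm{Sym}$ denote the average over permutations of the slots, and define
$$\mathcal T_4=-2\sum_ar_a^{\otimes4},\qquad\mathcal T_6=40\,\mathrm{Sym}\sum_{a,b}R_{ab}\,r_a^{\otimes3}\otimes r_b^{\otimes3}-24\sum_ar_a^{\otimes6}. \tag{12}$$

**Theorem 1.** *If $\rho<1$, then*
$$\|\kappa_2-R\|+\|\kappa_4-\mathcal T_4\|_{1|3}+\|\kappa_6-\mathcal T_6\|_{3|3}\prec N^{-1/2}.$$

*Proof.* Let $\bar m$ be the formal solution of $\bar m=R(h-\bar m^3/3-\bar m^5/5)$. With $x=Rh$, its terms of degree $1$, $3$ and $5$ are
$$x,\qquad-\tfrac13Rx^3,\qquad\tfrac13R(x^2Rx^3)-\tfrac15Rx^5.$$
Therefore $\bar m^{(1)}=R$, $3!\,\bar m^{(3)}=\mathcal T_4$ and $5!\,\bar m^{(5)}=\mathcal T_6$.

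All flattenings of these tensors have norm at most $C$, w.o.p. This follows from (T1) and one observation: every flattening of $\sum R_{ab}e_a^{\otimes3}\otimes e_b^{\otimes3}$ is block diagonal, and its nonzero blocks are $R$ itself, rows or columns of $R$, or entries of $R$.

Subtract the equation for $\bar m$ from (7). For $k=1,3,5$, the difference $m^{(k)}-\bar m^{(k)}$ is $R$ applied to a bounded linear combination of terms of three kinds:

1. componentwise products of at least three coefficients of $m$, $\bar m$ or $m-\bar m$, all of degree less than $k$, with one factor from $m-\bar m$;
2. products $m^{(i)}\psi_2^{(k-i)}$;
3. the term $\mathcal E^{(k)}$, whose Frobenius norm is $\prec N^{-1/2}$.

By (T2), (10) and induction,
$$\|m^{(k)}-\bar m^{(k)}\|_{1|k}\prec N^{-1/2},\qquad k=1,3,5. \tag{13}$$
This proves the claims on $\kappa_2$ and $\kappa_4$. It also gives $\|m^{(k)}-\bar m^{(k)}\|_F\prec1$. Hence *every flattening of $\kappa_2$, $\kappa_4$ and $\kappa_6$ is $\prec1$*, and the same is true for the deleted machines.

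It remains to treat $k=5$ in the flattening whose row index consists of the neuron and two $h$-slots. We bound separately each term produced by the symmetrisation.

In a term of the first kind there are at least three factors, so one of them has all its $h$-slots in the column index. Take that factor as $A$ in (T2). The term is then bounded by the product of the $1|i$ norms of its factors, which is $\prec N^{-1/2}$ by (13).

In a term of the second kind, suppose first that $m^{(i)}$ has a slot in the column index. Then (T2) bounds the term by a flattening of $\kappa_{i+1}$ times $\max_a\|\psi_{a,2}^{(5-i)}\|_F$, which is $\prec N^{-1/2}$. Otherwise $i=1$, because $i$ is odd and at most $2$. In that case (T2) gives the bound $\|m^{(1)}\|_F\max_a\|\psi_{a,2}^{(4)}\|_{1|3}$. It is thus enough to prove
$$\|\psi^{(4)}_{a,2}\|_{1|3}\prec N^{-1}. \tag{14}$$

The mean of $\psi_{a,2}^{(4)}$ over $w$ is $-q_a^{(4)}$. Up to a constant and a symmetrisation, this is $\kappa_4^a$ with the matrix $\kappa_2^a\,\mathrm{diag}(s_{a\cdot})$ applied to one slot. By (T1) it is $\prec N^{-1}$.

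For the centred part, let $w'$ be an independent copy of $w$. By symmetry of $\kappa_6^a$,
$$\kappa_6^a[w,w,\cdot]-\mathbb E_w\kappa_6^a[w,w,\cdot]=\mathbb E_{w'}\kappa_6^a[w+w',w-w',\cdot].$$
The vectors $w+w'$ and $w-w'$ are independent Gaussian vectors whose entries have variance $O(1/N)$. Apply Jensen's inequality to the moments of the norm, and then (T4) twice. The centred part is
$$\prec N^{-1}\max\big(\|\kappa^a_6\|_{1|5},\|\kappa_6^a\|_{2|4},\|\kappa^a_6\|_{3|3}\big)\prec N^{-1}.$$
This proves (14) and the theorem. ∎

The next corollary explains the name of $g_p$: it is the squared length of the vector through which a neuron of $L_p$ enters the visible cumulants.

**Corollary 1.** *We have $|R_{aa}-1|\prec N^{-1/2}$. W.o.p., $|u_a|^2=g_p+o(1)$ uniformly over $a\in L_p$.*

*Proof.* The first claim follows from Theorem 1, since $\kappa_2(a,a)=1$.

Let $\check R$ be the inverse of the matrix $D-W$ with row and column $a$ removed, padded with zeros. It is independent of $w$, and w.o.p. $\|\check R\|\le C$. Block inversion gives $r_a=R_{aa}(e_a+\check Rw)$ and shows that $R-\check R$ has rank one. By (T3),
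$$|P\check Rw|^2=\sum_bs_{ab}|P\check Re_b|^2+o(1)=\sum_bs_{ab}|u_b|^2+o(1)$$
w.o.p. Since $|u_a|^2=R_{aa}^2(\mathbf 1_{a\in L_1}+|P\check Rw|^2)$, the numbers of Lemma 2 satisfy $\bar g_p=\mathbf 1_{p=1}+(\mathcal J\bar g)_p+o(1)$. Hence $\bar g\to g$. ∎

## 5 Reconstruction of the machine from its visible layer

Let $\hat\kappa_2,\hat\kappa_4,\hat\kappa_6$ be the cumulants of the empirical distribution of $M$ independent samples, and let $T=-\hat\kappa_4/2$. We abbreviate $x^{\otimes k}$ to $x^k$ inside brackets. Thus $T[x^3]$ is a vector and $T[x^4]$ is a number.

To *refine* a unit vector $x$ means to apply the map $x\mapsto T[x^3]/|T[x^3]|$ a total of $\lceil\log n\rceil$ times, and then to return $T[x^3]/T[x^4]^{3/4}$.

**Definition 4 (the algorithm).**

1. For each visible neuron $i$, refine $\hat\kappa_2e_i/|\hat\kappa_2e_i|$ and put the result $\hat u_i$ in a list.
2. Repeat the following round at most $n^2$ times.
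   * Set $T'=T-\sum\hat u^{\otimes4}$, where the sum runs over the list.
   * Draw $n^3$ independent $n\times n$ matrices $\Gamma$ with independent standard Gaussian entries. For each, compute a unit eigenvector $x$ for the largest eigenvalue of $T'[\Gamma,\cdot,\cdot]$.
   * Keep the $x$ with the largest value of $T'[x^4]$. If this value is below $1/\log n$, go to step 3. Otherwise refine $x$ and append the result to the list.
3. For the elements of the list put $z_a=\hat u_a/|\hat u_a|^2$, and set
$$\hat R_{aa}=1,\qquad\hat R_{ab}=\tfrac14\,\hat\kappa_6[z_a^3,z_b^3]\quad(a\ne b).$$
Output the off-diagonal part $\hat W$ of $-\hat R^{-1}$.

The algorithm stops with failure if an operation is undefined. For $M\ge N^7$ it uses $O(Mn^6)$ arithmetic operations and $O(n^5)$ eigenvector computations. Its only input is the samples.

**Theorem 2.** *Let $\rho<1$, $M\ge N^7$ and $\varepsilon>0$. With overwhelming probability over the weights, the samples and the matrices $\Gamma$, the final list has exactly $N$ elements, and*
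$$\|\hat W-\Pi W\Pi^T\|\le N^{-1/2+\varepsilon}$$
*for some signed permutation matrix $\Pi$ that acts as the identity on $L_1$.*

*Proof.* Fix $\epsilon\in(0,1/10)$, and put $\eta=N^{-1/2+\epsilon}$ and $\eta'=N^{-1/2+4\epsilon}$. We show that the error is at most $C\eta'$, which suffices because $\epsilon$ is arbitrary.

By Hoeffding's inequality each entry of $\hat\kappa_k-P^{\otimes k}\kappa_k$ is $\prec M^{-1/2}$. For $k\le6$ the Frobenius norm of this tensor is therefore $\prec N^3M^{-1/2}\le N^{-1/2}$. By Lemma 2, Theorem 1 and Corollary 1, the following hold w.o.p., together with (4):
$$\|U\|\le C,\quad c\le|u_a|\le C,\quad|u_a\cdot u_b|\le\eta\ \ (a\ne b),\quad|R_{ab}-\delta_{ab}|\le\eta,\quad|\hat\kappa_2e_i-u_i|\le\eta,$$
$$T=\sum_au_a^{\otimes4}+E,\quad\|E\|_{1|3}\le\eta,\qquad\hat\kappa_6=P^{\otimes6}\mathcal T_6+E_6,\quad\|E_6\|_{3|3}\le\eta.$$
We fix weights and samples with these properties, and write $\bar u_a=u_a/|u_a|$. Flipping a hidden neuron changes the sign of $u_a$ and preserves all the properties. We do so whenever a vector is found with the opposite sign.

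*Refinement.* Let $x$ be a unit vector with $|x-\bar u_a|=\delta$. We have
$$T[x^3]=(u_a\cdot x)^3u_a+\sum_{b\ne a}(u_b\cdot x)^3u_b+E[x^3]. \tag{15}$$
The middle sum has norm at most $\|U\|^2\max_{b\ne a}(u_b\cdot x)^2\le C(\eta+\delta)^2$. For small $\delta$, one iteration therefore replaces $\delta$ by at most $C(\delta^2+\eta)$. If initially $\delta=o(1)$, then the last iterate $x_a$ satisfies $|x_a-\bar u_a|\le C\eta$, and the returned vector satisfies $|\hat u_a-u_a|\le C\eta$. This applies in particular to step 1.

Suppose that the list consists of vectors obtained in this way for a set $F$ of distinct neurons. Let $\hat U_F$ and $U_F$ be the matrices with columns $\hat u_a$ and $u_a$, for $a\in F$. Since $T[x_a^4]=|u_a|^4+O(\eta)$, (15) gives
$$\hat U_F-U_F=U_FD_1+UA+E\,X_3D_2.$$
Here $D_1$ and $D_2$ are diagonal with entries $O(\eta)$ and $O(1)$, the entries of $A$ are $O(\eta^3)$, $E$ is flattened as $1|3$, and $X_3$ has columns $x_a^{\otimes3}$.

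The off-diagonal entries of $X_3^TX_3$ are $O(\eta^3)$, so $\|X_3\|\le C$. As $N\eta^3\le\eta'$, we obtain $\|\hat U_F-U_F\|\le C\eta'$. By (T1) and telescoping,
$$T'=\sum_{b\notin F}u_b^{\otimes4}+E',\qquad\|E'\|_{1|3}\le C\eta'. \tag{16}$$
Refinement always uses the original $T$, so these constants do not grow from round to round. If $F$ contains all neurons, (16) shows that step 2 stops.

*Search.* Otherwise, let $a\notin F$ maximise $|u_a|$. For one matrix $\Gamma$,
$$T'[\Gamma,\cdot,\cdot]=\sum_{b\notin F}\gamma_b|u_b|^4\,\bar u_b\bar u_b^T+E'[\Gamma,\cdot,\cdot],\qquad\gamma_b=\bar u_b\cdot\Gamma\bar u_b.$$
The last matrix is $o(1)$ w.o.p. by (T4). The $\gamma_b$ are jointly Gaussian, with unit variances and correlations $O(\eta^2)$.

The event $2\sqrt{\log n}\le\gamma_a\le3\sqrt{\log n}$ has probability $n^{-2-o(1)}$. Given such a value of $\gamma_a$, the other $\gamma_b$ have mean $o(1)$ and variance at most one. By a union bound and Markov's inequality, with conditional probability $1-o(1)$ both of the following hold:

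* $|\gamma_b|\le\frac32\sqrt{\log n}$ for all $b\ne a$;
* the set $B=\{b\notin F:|\gamma_b|>(\log n)^{1/4}\}$ has size at most $N\exp(-\frac14\sqrt{\log n})$.

The terms outside $B$ contribute a matrix of norm at most $C(\log n)^{1/4}$. By (4), the matrix with columns $\bar u_b$, $b\in B$, is within $o(1)$ in operator norm of a matrix with orthonormal columns.

Thus $T'[\Gamma,\cdot,\cdot]/\sqrt{\log n}$ is within $o(1)$ of a symmetric matrix with one eigenvalue at least $2|u_a|^4$ and all others at most $\frac32|u_a|^4$. The corresponding eigenvector is $\bar u_a+o(1)$. By the Davis–Kahan theorem, the computed eigenvector is $\pm\bar u_a+o(1)$. W.o.p. this happens in at least one of the $n^3$ trials. The vector $x$ that is kept then satisfies
$$T'[x^4]\ge|u_a|^4-o(1)>1/\log n. \tag{17}$$

We check that any such $x$ is close to a new neuron. Put $y_b=\bar u_b\cdot x$. Since $\sum_by_b^2\le C$, at most $C\log^2n$ indices have $|y_b|>1/\log n$. By (4), the sum of $y_b^2$ over these indices is at most $1+o(1)$. The other indices contribute $O(\log^{-2}n)$ to $\sum_by_b^4$. Hence
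$$T'[x^4]\le|u_a|^4\max_{b\notin F}y_b^2+o(1).$$
By (17), $x=\pm\bar u_b+o(1)$ for some $b\notin F$. So each round adds one new neuron, and w.o.p. step 2 finds all of them and then stops.

*Weights.* Label the list by the neurons, and let $Y_{ab}=z_a\cdot u_b=\delta_{ab}+O(\eta)$. Let $Y_3$ be the entrywise cube of $Y$. Then $\|Y_3-I\|\le C\eta'$. For $a\ne b$, (12) gives
$$\hat R_{ab}=(Y_3RY_3^T)_{ab}+9\,\zeta\cdot R\zeta'-6\sum_\ell Y_{a\ell}^3Y_{b\ell}^3+\tfrac14E_6[z_a^3,z_b^3], \tag{18}$$
where $\zeta_\ell=Y_{a\ell}^2Y_{b\ell}$ and $\zeta'_\ell=Y_{a\ell}Y_{b\ell}^2$.

The vector $\zeta$ is $O(\eta)e_a$ plus a vector of norm $O(\sqrt N\eta^3)$, and the same holds for $\zeta'$ with $e_b$. Since $|R_{ab}|\le\eta$, the second term of (18) is $O(\sqrt N\eta^4)=O(\eta'/N)$. The third is $O(\eta^3)=O(\eta'/N)$. These two terms therefore form a matrix of norm $O(\eta')$.

The matrix with columns $z_a^{\otimes3}$ has bounded norm, by the argument used for $X_3$. So the last term of (18) forms a matrix of norm $O(\eta)$.

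Removing the diagonal of a matrix at most doubles its norm, and $|R_{aa}-1|\le\eta$. We conclude that $\|\hat R-R\|\le C\eta'$. Since the spectrum of $R^{-1}=D-W$ lies in $[c,C]$, it follows that $\|\hat R^{-1}-(D-W)\|\le C\eta'$. Taking off-diagonal parts completes the proof. ∎

**Corollary 2.** *Under the assumptions of Theorem 2, w.o.p. the visible marginals $\nu_{\hat W}$ and $\nu_W$ of the two Gibbs measures satisfy*
$$\max_v\big|\log\big(\nu_{\hat W}(v)/\nu_W(v)\big)\big|\le N^{1/2+\varepsilon}.$$
*For the DBM, w.o.p. the depth and the partition of the list into layers are recovered exactly from $\hat W$.*

*Proof.* Up to $\Pi$, the two energies differ by at most $\frac N2\|\hat W-\Pi W\Pi^T\|$. This gives the first claim.

For the DBM, let $a$ lie outside $L_1\cup\dots\cup L_p$. W.o.p. the sum $\sum_{b\in L_p}W_{ab}^2$ equals $2\beta^2\lambda_p+o(1)$ if $a\in L_{p+1}$, and it vanishes otherwise. Comparing $\sum_{b\in L_p}\hat W_{ab}^2$ with $1/\log n$ therefore identifies $L_{p+1}$ once the earlier layers are known. ∎

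## 6 A lower bound for the number of samples

In this section the machine is the DBM, and $s=2\beta^2/N$. For an $N\times N$ matrix $A$, let $A_{[p]}$ be its block on $L_p\times L_{p+1}$. Thus $\mathbb E\|W_{[p]}\|_F^2=sN_pN_{p+1}$.

We use the following result of Abbe and Boix-Adserà [1, Proposition 3.2 and Theorem 3.6]. Put independent uniform spins on the vertices of a finite graph, and observe $\sigma_i\sigma_j$ on each edge through independent symmetric channels, with outputs $\mathcal Y_{ij}$. Then $\mathbb E\big[\mathbb E[\sigma_a\sigma_b\mid\mathcal Y]^2\big]$ is at most the probability that $a$ and $b$ are connected in the independent percolation in which $ij$ is open with probability $\mathbb E\big[\mathbb E[\sigma_i\sigma_j\mid\mathcal Y_{ij}]^2\big]$.

**Theorem 3.** *Consider the DBM with $\rho<1$, and fix $p<K$ and $\alpha>0$. Every $N\times N$ estimator $\hat W$ based on $M\le\alpha N$ samples satisfies*
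$$\liminf_{N\to\infty}\frac{\mathbb E\min_\Pi\|(\Pi^T\hat W\Pi-W)_{[p]}\|_F^2}{\mathbb E\|W_{[p]}\|_F^2}\ \ge\ \exp\big(-2\beta^2\alpha\,g_p\,g_{p+1}\big),$$
*where the minimum is over signed permutation matrices.*

*Proof.* Let $W'$ be $W$ with the weights between $L_p$ and $L_{p+1}$ set to zero. We first show that
$$\mathbb E\,\mathrm{KL}(\nu_W\|\nu_{W'})\le\tfrac s2N_pN_{p+1}\big(g_pg_{p+1}+o(1)\big). \tag{19}$$

Let $Z_W(v)$ be the partition function with the visible layer fixed to $v$, and put
$$\Phi(W,v)=\log\frac{Z_W(v)}{Z_{W'}(v)}-\tfrac s2N_pN_{p+1}.$$
The last term is $\log(\mathbb EZ_W/\mathbb EZ_{W'})$. Apply Lemma 1 to $Z_W$ and Jensen's inequality to $Z_{W'}$. The left side of (19) is then at most $\mathbb E\Phi+C$, where $\mathbb E$ refers to the joint law $\mathbb P$ of $W$ and $\sigma\sim\mu_W$, and $v=P\sigma$.

Let $\mathbb P^*$ be the planted law. Under it $\sigma$ is uniform and, given $\sigma$, the weights are independent Gaussians with mean $s\sigma_a\sigma_b$ and variance $s$. We have $d\mathbb P/d\mathbb P^*=\mathbb EZ/Z$, so $\mathrm{KL}(\mathbb P\|\mathbb P^*)\le C$ by Lemma 1.

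Under $\mathbb P^*$ the conditional law of $\Phi$ does not depend on $\sigma$, by sign-flip symmetry. Also $\Phi$ is $C\sqrt N$-Lipschitz in the underlying standard Gaussians. The entropy inequality gives, for $\theta>0$,
$$\theta(\mathbb E\Phi-\mathbb E^*\Phi)\le C+C\theta^2N.$$
Taking $\theta=N^{-1/2}$ yields $\mathbb E\Phi\le\mathbb E^*\Phi+C\sqrt N$.

Let $\mathbb P_t^*$ be the planted law with $s$ replaced by $t\in[0,s]$ in the block $W_{[p]}$. The Gibbs measure with the visible layer fixed is the posterior law of $\sigma$ given $(W,v)$. Gaussian integration by parts and Bayes' rule therefore give
$$\mathbb E^*\Phi=\frac12\int_0^s\sum_{a\in L_p,\ b\in L_{p+1}}\mathbb E^*_t\big[\mathbb E_t^*[\sigma_a\sigma_b\mid W,v]^2\big]\,dt.$$

We apply the percolation bound. An edge of the machine with parameter $t\le s$ is open with probability $\mathbb E\tanh^2(t+\sqrt t\,\gamma)\le s+s^2$, where $\gamma$ is a standard Gaussian. We represent the knowledge of $v$ by noiseless edges between all visible neurons. These determine $v$ up to a global sign, which does not affect $\sigma_a\sigma_b$.

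An open self-avoiding path from $a$ to $b$ either uses only edges of the machine, or contains two edge-disjoint paths of such edges joining $a$ and $b$ to $L_1$. Since $\rho<1$, the expected number of paths of the first kind is $O(1/N)$. By (1), the expected number of pairs of the second kind is at most $g_pg_{p+1}+o(1)$. This proves (19).

The block $W_{[p]}$ is independent of $W'$. Its mutual information with the samples is thus at most its conditional mutual information given $W'$, which is at most $M$ times the left side of (19). The minimising $\Pi$ has entropy at most $N\log(2N)$. Hence the mutual information $\mathcal I$ between $W_{[p]}$ and $(\Pi^T\hat W\Pi)_{[p]}$ satisfies
$$\frac{2\mathcal I}{N_pN_{p+1}}\le2\beta^2\alpha\,g_pg_{p+1}+o(1).$$
By the Gaussian rate–distortion inequality [17], any estimate of $k$ independent Gaussians of variance $s$ that has mutual information $\mathcal I$ with them has mean square error at least $ks\,e^{-2\mathcal I/k}$. Taking $k=N_pN_{p+1}$ proves the theorem. ∎

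**Remark 3.** The matrix $\mathcal J$ is conjugate, through $\mathrm{diag}(\lambda)^{1/2}$, to a symmetric matrix of norm $\rho$. For the DBM, $(\mathcal J^\ell)_{p1}=0$ when $\ell<p-1$. Hence
$$g_p\le\sqrt{\lambda_1/\lambda_p}\;\frac{\rho^{\,p-1}}{1-\rho}.$$
For equal widths we also have $2\beta^2\lambda_1\le\rho$. A relative mean square error of $1/2$ on $W_{[p]}$ then requires, asymptotically, at least $(\log2)(1-\rho)^2\rho^{-2p}\,n$ samples.

## 7 Conclusions

In the open annealed region the pressure of a random DBM equals its annealed value, and yet the visible layer determines the whole machine up to a vanishing error. At fixed depth, with extensive layers and no biases, the machine can be found in polynomial time. If learning means reconstructing a machine from its samples, it is therefore not necessary to leave the annealed region.

The idea of [4] that this region constrains the architecture survives in a quantitative form. The matrix $\mathcal J$ that fixes its boundary also fixes the visibilities $g_p$, and a layer of small visibility needs many samples.

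Several questions remain open. Our upper bound of $N^7$ samples is far from the lower bound, which is linear in $N$. The accuracy $N^{-1/2+\varepsilon}$ is limited by the tree expansion, and we do not prove that the learned law is close in total variation. Nothing is proved here for $\rho\ge1$, for non-zero biases, for sub-linear layers, or for a depth that grows with $N$.

## References

1. E. Abbe, E. Boix-Adserà, *An information-percolation bound for spin synchronization on general graphs*, arXiv:1806.03227.
2. A. Adhikari, C. Brennecke, P. von Soosten, H.-T. Yau, *Dynamical approach to the TAP equations for the Sherrington–Kirkpatrick model*, J. Stat. Phys. 183 (2021).
3. M. Aizenman, J. L. Lebowitz, D. Ruelle, *Some rigorous results on the Sherrington–Kirkpatrick spin glass model*, Commun. Math. Phys. 112, 3–20 (1987).
4. D. Alberici, A. Barra, P. Contucci, E. Mingione, *Annealing and replica-symmetry in Deep Boltzmann Machines*, arXiv:2001.07714.
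5. D. Alberici, P. Contucci, E. Mingione, *Deep Boltzmann machines: rigorous results at arbitrary depth*, arXiv:2004.04495.
6. A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, M. Telgarsky, *Tensor decompositions for learning latent variable models*, J. Mach. Learn. Res. 15 (2014).
7. A. Anandkumar, R. Ge, M. Janzamin, *Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates*, arXiv:1402.5180.
8. A. Anandkumar, R. Valluvan, *Learning loopy graphical models with latent variables: efficient methods and guarantees*, arXiv:1203.3887.
9. S. Arora, A. Bhaskara, R. Ge, T. Ma, *Provable bounds for learning some deep representations*, ICML (2014).
10. A. Barra, P. Contucci, E. Mingione, D. Tantari, *Multi-species mean field spin glasses: rigorous results*, Ann. Henri Poincaré 16, 691–708 (2015).
11. J. Boursier, J.-C. Mourrat, *Free energy of non-convex multi-species Ising spin glasses with external fields*, arXiv:2610.18350.
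12. C. Brennecke, A. Schertzer, C. Xu, H.-T. Yau, *The two point function of the SK model without external field at high temperature*, Probab. Math. Phys. 5 (2024).
13. G. Bresler, *Efficiently learning Ising models on arbitrary graphs*, arXiv:1411.6156.
14. G. Bresler, F. Koehler, A. Moitra, *Learning restricted Boltzmann machines via influence maximization*, STOC (2019); arXiv:1805.10262.
15. G. Chandrasekaran, A. Klivans, *Learning the Sherrington–Kirkpatrick model even at low temperature*, STOC (2025).
16. H.-B. Chen, V. Issa, J.-C. Mourrat, *Free energy of non-convex multi-species spin glasses with centered Ising spins*, arXiv:2606.16636.
17. T. M. Cover, J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley (2006).
18. H. Du, B. Huang, S. Mohanty, A. Rajaraman, *Sampling from the Sherrington–Kirkpatrick model up to criticality*, arXiv:2610.17717.
19. A. El Alaoui, J. Gaitonde, *Bounds on the covariance matrix of the Sherrington–Kirkpatrick model*, Electron. Commun. Probab. 29 (2024).
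20. S. Goel, A. Klivans, F. Koehler, *From Boltzmann machines to neural networks and back again*, NeurIPS (2020).
21. S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press (1997).
22. R. Salakhutdinov, G. Hinton, *Deep Boltzmann machines*, PMLR 5, 448–455 (2009).
23. T. Schramm, D. Steurer, *Fast and robust tensor decomposition with applications to dictionary learning*, COLT (2017).
24. M. Talagrand, *Spin Glasses: A Challenge for Mathematicians*, Springer (2003).
25. D. J. Thouless, P. W. Anderson, R. G. Palmer, *Solution of 'Solvable model of a spin glass'*, Philos. Mag. 35, 593–601 (1977).
26. J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12, 389–434 (2012).
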